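\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\E{{\mathbb E}}
\def\HH{{\mathcal H}}
\def\Q{{\mathcal Q}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\soa}{\mathrm{soa}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Learning from partial correction with few updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the partial correction model, an expert inspects a learner's answer to a random question and repairs one wrong component. We ask how many times the learner has to update its hypothesis. For every finite class $\HH$ the answer is $L$, the largest Littlestone dimension of the answers to a single question. There is also a sharp threshold at twice this minimum. For any fixed $\eta>0$, a learner with $(2+\eta)L$ updates can reach error $\epsilon$ in $O(\log|\HH|/\epsilon)$ steps, whereas with $(2-\eta)L$ updates some classes require nearly $L$ times as many steps.
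\end{abstract}

\section{Introduction}

Imagine a taxonomy being built with the help of a few hundred biologists. A model is released, and each biologist is shown what it says about a handful of random species. The biologist either approves, or picks one wrongly grouped triple of species and says how it should be grouped. While the model stays fixed, all the biologists can work at once. Changing it means collecting their feedback, retraining, and starting a new release. So there are two costs: the number of {\em steps} of feedback, and the number of {\em updates} to the model.

This form of interaction was introduced by Dasgupta and Luby~\cite{DL}. When each answer has $c$ components, their stick-with-it algorithm learns a class $\HH$ to error $\epsilon$, with confidence $1-\delta$, using $O(c)$ updates and $O((c/\epsilon)\log(|\HH|/\delta))$ steps. They also exhibit a class on which one particular learner needs $c$ updates.

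How many updates does the {\em best} learner need? And does economizing on updates cost extra steps? We answer the first question exactly, for every finite class. The answer to the second changes abruptly when the learner is allowed twice the minimum.

\subsection{Learning procedure}

Let $\Q$ be a finite set of questions and $Y$ a finite set of values. An {\em answer} is an element of $Y^c$, and a {\em hypothesis} is any function $g:\Q\to Y^c$. Write $g(q,j)$ for the $j$th component of $g(q)$, and $[c]$ for $\{1,\ldots,c\}$. The learner knows a class $\HH$ of hypotheses, but knows neither the target $h^*\in\HH$ nor the distribution $\mu$ on $\Q$. It starts with a hypothesis $g$ of its choice, and each step goes as follows.
\begin{enumerate}
\item A question $q$ is drawn from $\mu$, independently of the past, and $g(q)$ is displayed.
\item If $g(q)=h^*(q)$, the expert {\em accepts}. Otherwise the expert gives a {\em correction} $(j,h^*(q,j))$, for some $j$ with $g(q,j)\ne h^*(q,j)$.
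\item The learner may {\em update}, replacing $g$ by another hypothesis.
\end{enumerate}
The last hypothesis is the output, so switching to the output counts as an update. The goal is that
\[ \err(g)=\mu\{q: g(q)\ne h^*(q)\} \]
be at most $\epsilon$ with probability at least $1-\delta$, where $0<\epsilon,\delta<1$. The expert may choose $j$ adversarially, using the whole history. The learner may be randomized. Unlike the algorithms of~\cite{DL}, it may use hypotheses outside $\HH$. Throughout, $\ell=\ln(|\HH|/\delta)$.

\subsection{Results}

Consider a complete binary tree in which each internal node names a component, and the two edges below it carry two different values. A set of answers $V\subseteq Y^c$ {\em shatters} the tree if every root-to-leaf path agrees with some member of $V$. The Littlestone dimension $\Ldim(V)$ is the greatest depth of such a tree, with $\Ldim(\emptyset)=-1$. Let $\HH_q=\{h(q):h\in\HH\}$, and define the {\em local dimension} of $\HH$ to be
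\[ L=\max_{q\in\Q}\Ldim(\HH_q). \]
This quantity ignores how the answers to different questions are related. It is at most $\min\{c,\log_2|\HH|\}$, and can be far smaller. For any fixed $0<\eta<1$, there are three regimes.
\begin{itemize}
\item {\em Fewer than $L$ updates.} No number of steps suffices once $\delta<2^{-L}$. With fewer than $L/2$ updates, no number suffices for any $\delta<1/2$. This holds for every class (Theorem~\ref{thm:updates}).
\item {\em From $L$ to $(2-\eta)L$ updates.} Every class can be learned with $L$ updates and $O(L\ell/\epsilon)$ steps (Theorem~\ref{thm:exact}). For some classes, this many steps are needed, up to a factor polynomial in $\log\log|\HH|$, even when $(2-\eta)L$ updates are allowed (Theorem~\ref{thm:threshold}).
\item {\em At least $(2+\eta)L$ updates.} Every class can be learned in $O(\ell/\epsilon)$ steps (Theorem~\ref{thm:double}). This is the usual bound for learning from fully labeled examples, and it cannot be improved in general even when $c=1$~\cite{EHKV}.
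\end{itemize}
Thus, in the worst case, going from $L$ to $1.99L$ updates saves almost no steps, while going on to $2.01L$ saves a factor of about $L$. Neither upper bound involves $c$.

For the upper bounds, we use the steps between two updates to build a stand-in for the expert. The stand-in responds to every question, including those never drawn, but it occasionally lies. The learner can then play a separate game on each question, advancing all these games with each update. With $L$ updates there is no time to recover from a lie. With a little more than $2L$, a constant fraction of lies can be tolerated, so a much cruder stand-in will do. Most of the work lies in showing that the constant 2 is unavoidable for all learners.

These results concern information rather than computation: our learners keep a weight for every member of $\HH$.

\subsection{Related work}

With a single question, partial correction is Angluin's model of equivalence queries~\cite{A}. Its complexity was determined by Littlestone~\cite{Lit}; see~\cite{DSBS} for multi-valued labels. Recent work has studied equivalence queries as a model of repeated deployment~\cite{BLMMN}, and with untruthful counterexamples for rankings~\cite{AMM}. In those settings each hypothesis receives one counterexample, so steps and updates are the same resource. For partial correction, we know of no earlier study of updates other than~\cite{DL}. Trade-offs between samples and rounds have been studied for multi-distribution learning~\cite{HMQ}.

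Hutton, Melrod and Shao~\cite{HMS} also learn in stages, predicting the response at unseen instances in order to shrink a list of candidate labels at each one. There the learner decides what is asked, and the response is a function of the target. Here the expert decides what to reveal, and its choice need not be predictable.

Several of our tools are borrowed. The weighting rule in Section~\ref{sec:guess} is the rule of Joshi et al.~\cite{J} for learning from correct demonstrations, which we apply to the expert's feedback. Lemma~\ref{lem:lies} uses the method of weighted, splitting copies of an online learner~\cite{CFHW,AL}. The calculation in Lemma~\ref{lem:standin} is in the style of missing-mass bounds~\cite{MO}. The graph in Section~\ref{sec:graph} is a discrete Borsuk graph, of a kind used to separate chromatic number from its vector relaxation~\cite{FLS}.

\section{An illustrative example}

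\subsection{A single question}

Suppose the same question is asked on every step, and its true answer lies in $V\subseteq Y^c$. A {\em strategy} is a deterministic rule for choosing the next display, and eventually a final answer, from the feedback so far. Let $V_{j\to b}=\{y\in V:y_j=b\}$. Littlestone's standard optimal algorithm displays $\soa(V)$, whose $j$th component is a value $b$ maximizing $\Ldim(V_{j\to b})$.

\begin{lemma}[\cite{Lit,DSBS}]
\label{lem:soa}
Let $V$ be nonempty. If $b\ne\soa(V)_j$, then $\Ldim(V_{j\to b})<\Ldim(V)$. Conversely, every strategy can be made to receive $\Ldim(V)$ corrections, all consistent with one member of $V$.
\end{lemma}

A set of dimension 0 is a singleton, so $\Ldim(V)$ corrections are enough to find the answer.

In the lower bound of~\cite{DL}, each relevant question has as its possible answers the zero vector and the unit vectors $e_1,\ldots,e_c$. Their learner tries the unit vectors one at a time. Yet $L=1$, because displaying the zero vector reveals the answer at once.

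A majority vote over the consistent hypotheses can do just as badly as their learner. Suppose $3^{c-j+1}$ members of $\HH$ answer $e_j$ on this question, differing only on other questions, and the target alone answers zero. The vote then displays $e_1,e_2,\ldots,e_c$ in turn.

The other examples in~\cite{DL} also have small local dimension. For thresholds shown on $c$ points, $L\le\log_2(c+1)$. For binary taxonomies shown on $p$ species, $c=\binom p3$, while $L=O(p\log p)$ because there are $2^{O(p\log p)}$ trees on $p$ leaves.

\subsection{Many questions}

If the learner could wait until every question had been asked, it could advance one copy of this game per question and then update. But that may take $|\Q|$ steps or more, so it must somehow supply the feedback on questions it has not seen.

Copying a consistent hypothesis does not work. Suppose that on every question the display is $(0,0)$, the target answers $(1,0)$, and another $h\in\HH$ answers $(1,1)$. The expert always corrects the first component, so $h$ stays consistent. An expert modeled on $h$ might nonetheless ``correct'' the second component.

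Fortunately, the learner need not predict what the expert would say. Any {\em true} feedback advances the game, and true feedback can be learned.

\section{Main result}

Let $\HH$ have local dimension $L\ge1$; when $L=0$ there is nothing to learn. The following hold for every target, distribution and expert.

\begin{theorem}
\label{thm:exact}
There is a learner that makes at most $L$ updates, takes $2L\lceil 2\ell/\epsilon\rceil$ steps, and has error at most $\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}
\label{thm:double}
For any $0<\eta\le1$, there is a learner that makes at most $\lceil(2+\eta)L\rceil$ updates, takes
\[ O\left(\frac{\log(2/\eta)}{\eta^2}\cdot\frac{\ell}{\epsilon}\right) \]
steps, and has error at most $\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The two learners share a stand-in for the expert, which we describe first.

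\subsection{Guessing the feedback}
\label{sec:guess}

The possible feedback on a display $g(q)$ is ``accept'', or a pair $(j,b)$ with $b\ne g(q,j)$. The first is {\em true of $h$} if $h(q)=g(q)$, and the second is true of $h$ if $h(q,j)=b$. Feedback that is not true of $h^*$ is a {\em lie}.

The learner keeps a weight $w(h)$ for each $h\in\HH$, initially 1. Its {\em guess} on $q$ is the feedback on $g(q)$ that is true of the greatest total weight, with ties broken in a fixed way. On a {\em training step}, it compares its guess on the drawn question with the expert's feedback, and changes the weights as follows:
\begin{itemize}
\item if the expert's feedback is not true of $h$, set $w(h)$ to zero;
\item if the expert's feedback is true of $h$ and the guess is not, double $w(h)$.
\end{itemize}
The displayed hypothesis is unaffected, so this is not an update. The weights are never reset.

\begin{lemma}[after \cite{J}]
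\label{lem:guess}
Over the whole run, there are at most $\log_2|\HH|$ training steps on which the guess on the drawn question is a lie.
\end{lemma}
\begin{proof}
Let $S$ and $S'$ be the sets of hypotheses of which the expert's feedback and the guess, respectively, are true. Then $w(S')\ge w(S)$, so the new total weight is
\[ w(S)+w(S\setminus S')\le w(S)+w(\HH)-w(S')\le w(\HH). \]
The total therefore never exceeds $|\HH|$. The weight of $h^*$ never decreases, and it doubles with each lie.
\end{proof}

\subsection{A stand-in for the expert}

The learner cannot tell which guesses were lies, so it cannot simply pick a moment at which its guesses were good. Instead, it picks a separate random moment for each question.

Learning proceeds in $T$ {\em rounds} of $2m$ steps, with one hypothesis $g_{t-1}$ displayed throughout round $t$. The first $m$ steps of a round are training steps. In the other $m$, the learner just stores the expert's feedback. It then defines feedback $f_t(q)$ for every $q\in\Q$:
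\begin{itemize}
\item If $q$ appeared in the second half of the round, $f_t(q)$ is the first feedback stored for it.
\item Otherwise, $f_t(q)$ is the guess on $q$ as it stood just before step $\sigma(q)$ of the round. Here the $\sigma(q)$, for $q\in\Q$, are fresh, independent and uniform in $[m]$.
\end{itemize}
Let $\alpha_t=\mu\{q:f_t(q)\mbox{ is a lie}\}$. The next bound does not grow with the number of rounds.

\begin{lemma}
\label{lem:standin}
However the hypotheses are chosen, with probability at least $1-\delta$,
\[ \alpha_1+\cdots+\alpha_T\le 2\ell/m. \]
\end{lemma}
\begin{proof}
Fix a round $t$. For $s\in[m]$, let $\rho_s$ be the mass of questions on which the guess just before step $s$ is a lie. Let $X_s$ indicate that the question drawn at step $s$ is one of these.

Condition on the history through the first half of the round. Let $B$ be the set of $q$ whose guess at time $\sigma(q)$ is a lie. Questions belong to $B$ independently, with probabilities $p_q$ satisfying
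\[ \sum_q m\,\mu(q)\,p_q=\sum_s\rho_s. \]
Let $Z$ be the set of questions absent from the second half. It is independent of $B$, and for any $S\subseteq\Q$,
\[ \Pr(S\subseteq Z)=(1-\mu(S))^m\le\prod_{q\in S}e^{-m\mu(q)}. \]
Stored feedback is true, so $\alpha_t=\mu(B\cap Z)$. Expanding the product $\prod_{q\in B\cap Z}e^{m\mu(q)}$ gives
\begin{align*}
\E\,e^{m\alpha_t}
&=\sum_{S\subseteq\Q}\Pr(S\subseteq B\cap Z)\prod_{q\in S}\left(e^{m\mu(q)}-1\right)\\
&\le\prod_q\left(1+p_q\left(1-e^{-m\mu(q)}\right)\right)
\ \le\ \exp\Big(\sum_s\rho_s\Big).
\end{align*}
By Jensen's inequality, $\E\,e^{m\alpha_t/2}\le\exp(\sum_s\rho_s/2)$ under the same conditioning.

Given the history before step $s$, the expectation of $e^{\rho_s/2}2^{-X_s}$ is $e^{\rho_s/2}(1-\rho_s/2)\le1$. Hence
\[ \E\left[e^{m\alpha_t/2}\,2^{-(X_1+\cdots+X_m)}\ \Big|\ \mbox{history before round $t$}\right]\le1. \]
Multiply over the rounds and apply Lemma~\ref{lem:guess} to get $\E\exp(\frac m2\sum_t\alpha_t)\le|\HH|$. Markov's inequality finishes the proof.
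\end{proof}

The learner now runs a separate strategy for each question. In round $t$, it takes $g_{t-1}(q)$ to be the display chosen by the strategy for $q$, and afterwards passes $f_t(q)$ to that strategy. The output $g_T$ collects the final answers. This uses at most $T$ updates and $2mT$ steps.

Suppose each strategy finds the true answer whenever it is told at most $k$ lies. The average number of lies told on a random question is $\sum_t\alpha_t$. So, with probability at least $1-\delta$,
\begin{equation}
\label{eq:err}
\err(g_T)\le\frac{\alpha_1+\cdots+\alpha_T}{k+1}\le\frac{2\ell}{(k+1)m}.
\end{equation}

\subsection{Analysis for $L$ updates}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The strategy for $q$ starts with $V=\HH_q$ and displays $\soa(V)$. On a correction $(j,b)$, it replaces $V$ by $V_{j\to b}$, unless this set is empty. On an acceptance it does nothing. After $T=L$ rounds it answers $\soa(V)$.

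Suppose no lies are told. If some display is accepted, it is right and never changes again. Otherwise there are $L$ corrections, and Lemma~\ref{lem:soa} gives $V=\{h^*(q)\}$. Now apply (\ref{eq:err}) with $k=0$ and $m=\lceil2\ell/\epsilon\rceil$.
\end{proof}

One may want every display to lie in $\HH_q$, so that a biologist is always shown an actual tree. The same proof then applies with $L$ replaced by the worst-case number of corrections of the best strategy with this property. That number is at most $c$.

\subsection{Analysis for $(2+\eta)L$ updates}

\begin{lemma}
\label{lem:lies}
Let $\Ldim(C)\le L$ and $0<\theta\le1/10$. There is a strategy that identifies any true answer in $C$ after $T$ rounds containing at most $k$ lies, provided
\[ T>(2+4\theta)L+\frac{3k\ln(1/\theta)}{\theta}. \]
\end{lemma}
\begin{proof}
The strategy keeps a list of weighted nonempty subsets of $C$, starting with $C$ itself at weight 1. On each component $j$, it displays a weighted plurality of the values $\soa(V)_j$. An acceptance leaves the list unchanged. On a correction $(j,b)$, each set $V$ is treated as follows.
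\begin{itemize}
\item If $\soa(V)_j=b$, its weight is multiplied by $1+\theta$.
\item Otherwise it is replaced by $V_{j\to b}$, with $1-\theta-\theta^2$ times its weight, and by $V$, with $\theta^2$ times its weight. Empty sets are discarded.
\end{itemize}
Since $b$ was not displayed, the first case covers at most half the weight. So the total weight never exceeds 1.

Follow one set containing the true answer $y^*$. At each split, follow $V_{j\to b}$ if the correction is true, and $V$ if it is a lie. By Lemma~\ref{lem:soa} there are at most $L$ splits of the first kind, and there are at most $k$ of the second. After $R$ corrections, therefore,
\[ (1+\theta)^{R-L-k}\,(1-\theta-\theta^2)^L\,\theta^{2k}\le1. \]
We have $\ln(1+\theta)\ge\theta/(1+\theta)$, and so, for $\theta\le1/10$,
\[ \frac{-\ln(1-\theta-\theta^2)}{\ln(1+\theta)}\le\frac{(1+\theta)^2}{1-\theta-\theta^2}\le1+4\theta. \]
It follows that
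\[ R+2k\le(2+4\theta)L+k\left(3+\frac{2.2\ln(1/\theta)}{\theta}\right)<T. \]
Thus at least $2k+1$ rounds end in acceptance. At most $k$ of them accept an answer other than $y^*$, so the most frequently accepted answer is $y^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:double}]
Set
\[ \theta=\frac{\eta}{10},\qquad k=\left\lfloor\frac{\theta^2L}{\ln(1/\theta)}\right\rfloor,\qquad T=\lceil(2+\eta)L\rceil,\qquad m=\left\lceil\frac{2\ell}{(k+1)\epsilon}\right\rceil. \]
Since $T>(2+7\theta)L$, Lemma~\ref{lem:lies} applies to each $\HH_q$, and (\ref{eq:err}) bounds the error by $\epsilon$. Since $T\le3L$, the number of steps is
\[ 2mT\le\frac{12\ln(1/\theta)}{\theta^2}\cdot\frac{\ell}{\epsilon}+6L. \]
Finally, $L\le\log_2|\HH|\le2\ell$.
\end{proof}

\section{Lower bound on number of updates}

The usual argument with a shattered tree shows that Theorem~\ref{thm:exact} uses the fewest updates possible.

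\begin{theorem}
\label{thm:updates}
Let $\HH$ have local dimension $L$. For any learner that makes at most $U$ updates, there are a distribution, a target and an expert for which the output has error 1 with probability at least
\[ 1-2^{-L}\sum_{i\le U}\binom Li. \]
This is at least $2^{-L}$ if $U<L$, and at least $1/2$ if $U<L/2$.
\end{theorem}
\begin{proof}
Put all the mass on a question $q$ for which $\HH_q$ shatters a tree of depth $L$, and fix a target for each leaf. The expert corrects the first node on the target's path at which the display is wrong. If there is none, it gives some fixed legal feedback.

Fix the learner's random choices and a node $u$. As long as the display disagrees with the path to $u$, the feedback is the same for all targets below $u$. So the first hypothesis $g_u$ that agrees with this path, if there is one, is the same for all these targets. At each internal node $u$, mark exactly one outgoing edge, choosing one that disagrees with $g_u$ when $g_u$ exists.

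If the output is right for some leaf, then $g_u$ exists all along its path, and each marked edge on the path forces a further update. Only $\sum_{i\le U}\binom Li$ paths have at most $U$ marked edges. Now average over the leaves and the learner's random choices.
\end{proof}

\section{Lower bound on number of steps below the threshold}

\begin{theorem}
\label{thm:threshold}
Fix $0<\eta<1$. Let $n$ be sufficiently large, let $\lambda=\lceil\log_2n\rceil$, let $L$ be any integer with $\lambda^{16}\le L\le n/2$, and let $0<\epsilon\le1/2$. Then one can construct
\begin{itemize}
\item a class $\HH$ of local dimension at most $L$, with $n\le\log_2|\HH|\le3n\lambda^6$,
\item a distribution on questions, and
\item an expert whose feedback is a fixed function of the target, the question and the display,
\end{itemize}
with the following property. For any learner that makes at most $(2-\eta)L$ updates and takes at most $Ln/(24\lambda^{14}\epsilon)$ steps, there is a target for which the output has error at least $2\epsilon$ with probability at least $9/10$.
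\end{theorem}

In particular, the number of steps needed is
\[ \Omega\left(\frac{L\log|\HH|}{\epsilon\,(\log\log|\HH|)^{20}}\right). \]
We have not tried to optimize the exponents.

The idea is that the target hides a path $v_1,\ldots,v_D$ of length nearly $2L$, together with a direction $u$. Without $u$, each hypothesis uncovers only one more vertex of the path, even though it can display different things on different questions. With $u$, about half the vertices can be skipped. Each correction also reveals one bit of a tag attached to its question. Many bits from one question nearly determine $u$, and this keeps the local dimension near $D/2$. A few bits from each of many questions say almost nothing about $u$.

We use the parameters
\[ \xi=\eta/12,\qquad D=\lfloor(2-\eta)L\rfloor+1,\qquad d=\lambda^6,\qquad M=2^{\lambda^3}, \]
\[ K=\lfloor D/\lambda^{14}\rfloor,\qquad a=\lambda^7K,\qquad r=\lambda^8K. \]
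Note that $L\le D\le n\le2^\lambda$ and $K\ge\max\{\lambda^2,\,D/(2\lambda^{14})\}$. Asymptotic notation refers to $n\to\infty$ with $\eta$ fixed, uniformly in $L$, $\epsilon$ and the learner.

\subsection{A graph with few sinks}
\label{sec:graph}

Let $X=\{-1,1\}^d$, and join two points of $X$ by an edge if they agree in at most $\lambda^4$ coordinates. A {\em partial orientation} gives some of the edges a head, which is one of their endpoints. A vertex is a {\em sink} if it is the head of every edge that touches it.

For $u\in X$, let $O_u$ orient each edge toward the endpoint having the larger inner product with $u$, with ties broken in a fixed way. Say that $u$ {\em favors} $x$ if $\langle u,x\rangle\ge\xi\sqrt d$. Define $O_{u,x}$ to be $O_u$ if $u$ favors $x$. Otherwise, $O_{u,x}$ is $O_u$ with all edges at $x$ redirected toward $x$.

A sequence $v\in X^D$ is {\em balanced for $u$} if every interval $I\subseteq[D]$ contains at most $(\frac12+2\xi)|I|+\lambda^2$ indices $t$ for which $u$ does not favor $v_t$.

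\begin{lemma}
\label{lem:graph}
\begin{enumerate}
\item[(a)] In any partial orientation, the fraction of vertices that are sinks is at most $\exp(-\lambda^2/2)$.
\item[(b)] Fix a vertex $x$ and an edge at $x$. For uniform $u\in X$, its head in $O_{u,x}$ is $x$, except with probability at most $\exp(-\xi^2\lambda^2/2)$.
\item[(c)] For every $u$, a uniform $v\in X^D$ is balanced for $u$ with probability $1-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) No two sinks are adjacent, so the set of sinks has Hamming diameter at most $d-\lambda^4$, an even number. Kleitman's theorem~\cite{K} states that a subset of the $d$-cube of diameter at most $2k<d$ has at most $\sum_{i\le k}\binom di$ elements. For $2k=d-\lambda^4$, Hoeffding's inequality bounds this sum by $2^d\exp(-\lambda^8/(2d))$.

(b) Let $x'$ be the other endpoint. If the head is $x'$, then $u$ favors $x$ and $\langle u,x'\rangle\ge\langle u,x\rangle$. Hence $\langle u,(x+x')/2\rangle\ge\xi\lambda^3$. The left side is a sum of at most $\lambda^4$ independent signs, and Hoeffding's inequality applies.

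(c) A sum of $d$ independent signs takes each value with probability at most $1/\sqrt d$. So $u$ fails to favor a uniform vertex with probability at most $\frac12+\frac\xi2+\frac1{\sqrt d}\le\frac12+\xi$. An interval $I$ thus violates the condition with probability at most
\[ \exp\left(-2(\xi|I|+\lambda^2)^2/|I|\right)\le\exp(-8\xi\lambda^2). \]
There are at most $4^\lambda$ intervals.
\end{proof}

\subsection{Keys and tags}

A {\em key} is a pair $\kappa=(u,i)\in X\times[M]$. Each key will have a {\em tag} $z_\kappa\in\{0,1\}^D$. A {\em pattern} $\tau$ prescribes bits at some positions in $[D]$, and its size is the number of these positions. There are $3^D$ patterns. Let $\beta(\tau)$ be the probability that independent bits, each equal to 1 with probability $1/K$, match $\tau$.

\begin{lemma}
\label{lem:tags}
The tags can be chosen so that:
\begin{enumerate}
\item[(a)] every pattern of size $a$ is matched by the tags of fewer than $r$ keys;
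\item[(b)] for every $u$, and every pattern $\tau$ of size at most $K$ with at most $2\lambda$ ones, the fraction of $i\in[M]$ for which $z_{(u,i)}$ matches $\tau$ is at least $(1-n^{-2})\beta(\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all bits of all tags independently, each equal to 1 with probability $1/K$.

A tag matches a given pattern of size $a$ with probability at most $(1-1/K)^a\le\exp(-\lambda^7)$. There are at most $2^{2d}$ keys, so the probability that some $r$ of them match is at most
\[ \left(2^{2d}\exp(-\lambda^7)\right)^r\le\exp(-r\lambda^7/2)\le\exp(-\lambda D/4). \]
Summed over all patterns, this is $o(1)$.

A pattern in (b) has $\beta(\tau)\ge K^{-2\lambda}(1-1/K)^K\ge2^{-2\lambda^2-2}$. By the multiplicative Chernoff bound, (b) fails for a given $u$ and $\tau$ with probability at most
\[ \exp\left(-n^{-4}M\beta(\tau)/2\right)\le\exp\left(-2^{\lambda^3-2\lambda^2-4\lambda-3}\right). \]
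There are at most $2^d3^D$ choices of $u$ and $\tau$, and $d,D\le2^\lambda$, so the total is again $o(1)$.
\end{proof}

\subsection{The hypothesis class}

A {\em node of level $t$}, for $t\in[D]$, is a sequence $\pi\in X^{t-1}$. An answer has one component for each pair consisting of a node and an edge of the graph. Given a key $\kappa=(u,i)$ and a sequence $v\in X^D$, define the answer $y_{\kappa,v}$ as follows.
\begin{itemize}
\item The nodes $(v_1,\ldots,v_{t-1})$ are said to be {\em on the path}. At such a node, the value on an edge is the pair consisting of its head in $O_{u,v_t}$ and the bit $z_\kappa(t)$.
\item At every other node, the value on every edge is a special symbol that names $(\kappa,v)$.
\end{itemize}
Let $C$ be the set of answers $y_{(u,i),v}$ in which $v$ is balanced for $u$.

The questions are $0,1,\ldots,n$. A member of $\HH$ is specified by a direction $u\in X$, a sequence $v$ balanced for $u$, and indices $i_1,\ldots,i_n\in[M]$. It answers question $q\in[n]$ with $y_{(u,i_q),v}$. All members give the same answer to question 0. The special symbols make these hypotheses distinct, so
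\[ n\le n\lambda^3\le\log_2|\HH|\le d+Dd+n\lambda^3\le3n\lambda^6. \]
Each $q\in[n]$ has probability $2\epsilon/n$, and question 0 has the remaining mass.

\subsection{Bounding the local dimension}

\begin{lemma}
\label{lem:dim}
$\Ldim(C)\le L$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:soa}, it suffices to give a strategy that receives at most $L$ truthful corrections when the true answer is in $C$. A correction off the path names the answer, so there is at most one. We count the corrections on the path, in two phases.

{\em Phase 1.} The values at a node on the path are determined by $u$, $v_t$ and one bit, so they form one of at most $2^{2d+1}$ tables. Separately at each node, display the componentwise plurality of the tables consistent with the corrections at that node. Each correction at least halves the number of these tables. So each level receives at most $2d+1$ corrections.

End the phase once $a$ different levels have been corrected. This takes at most $a(2d+1)$ corrections, and reveals $a$ bits of the tag. By Lemma~\ref{lem:tags}(a), fewer than $r$ keys remain possible.

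{\em Phase 2.} Try these keys one at a time. While trying $\kappa=(u,i)$, let $P$ be the set of sequences $v$, balanced for $u$, such that $y_{\kappa,v}$ agrees with all corrections received since the start of Phase 1. Move to the next key when $P$ is empty. This never happens to the true key.

Call a node $\pi$ of level $t$ {\em settled} if some members of $P$ begin with $\pi$ and all of these have the same $t$th entry $x$. At a settled node, display $O_{u,x}$. At any other node, display $O_u$. In both cases, attach the bit $z_\kappa(t)$.

Call a correction {\em ordinary} if it leaves $P$ nonempty. Consider one, at a node $\pi$ of level $t$, and let $v$ be any sequence that survives it. Then $v$ begins with $\pi$, because the reported value is not a special symbol. The node was not settled, or the display there would have agreed with $y_{\kappa,v}$. So $O_{u,v_t}$ differs from $O_u$ on the corrected edge. This has two consequences: $u$ does not favor $v_t$, and $v_t$ is the reported head. By the second, $\pi$ is settled for as long as $\kappa$ is tried. The true answer has only one node on the path at each level, so the ordinary corrections for $\kappa$ occur at distinct levels.

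Let $s$ be the deepest level corrected before $\kappa$ is taken up, and $s'$ the deepest level corrected by the time it is dropped or the corrections cease. Every member of $P$ begins with the corrected node of level $s$. Hence the nodes on the path at levels less than $s$ are settled from the outset, and all ordinary corrections for $\kappa$ have levels in $[s,s']$.

Take a sequence $v$ that survives the last of these corrections, if there are any. It is balanced for $u$, and $u$ does not favor $v_t$ at any of their levels $t$. So their number is at most $(\frac12+2\xi)(s'-s+1)+\lambda^2$. One further correction may empty $P$.

The differences $s'-s$ for successive keys sum to at most $D$. The total number of corrections is therefore at most
\[ 1+a(2d+1)+\left(\tfrac12+2\xi\right)D+r(\lambda^2+2)=\left(\tfrac12+\tfrac\eta6+O(1/\lambda)\right)D. \]
Since $D\le(2-\eta)L+1$, this is at most $(1-\eta/6+o(1))L\le L$.
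\end{proof}

\subsection{The expert}

A display $y$ defines a partial orientation at each node. An edge has head $x$ if $x$ is one of its endpoints and the displayed value is $x$ paired with a bit. Otherwise it has no head.

Given $v$, let $s$ be the first level for which $v_s$ is not a sink of $y$ at the node $(v_1,\ldots,v_{s-1})$. Take the first edge at $v_s$, in a fixed order, that does not have $v_s$ as its displayed head. We call this component the {\em probe} of $y$. If there is no such level, $y$ has no probe. The probe depends only on $y$ and $v$.

On a question in $[n]$, the expert corrects the probe if it exists and the display is wrong there. In all other cases, including on question 0, it corrects the first wrong component, or accepts if there is none.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By Lemma~\ref{lem:dim}, the local dimension is at most $L$. Fix the learner's random choices. It takes at most $N=\lfloor Kn/(12\epsilon)\rfloor$ steps, and it selects at most $D$ hypotheses $g_0,g_1,\ldots$, including the output. We may assume that it is defined, and obeys these limits, on every sequence of feedback.

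{\em A simulated run.} Independently, draw $u\in X$ and $v\in X^D$ uniformly, a sequence of $N$ questions from $\mu$, and bits $B(q,t)$ for $q\in[n]$ and $t\in[D]$, each equal to 1 with probability $1/K$. Run the learner with the following feedback. On a question $q\in[n]$ whose display has its probe at level $s$, correct the probe to $(v_s,B(q,s))$. If there is no probe, stop. On question 0, respond as the expert does. This run does not depend on $u$.

The {\em record} of the run consists of $u$, $v$, the $N$ questions, and, for each $q\in[n]$, the pattern $\tau_q$ of bits of $B(q,\cdot)$ that were revealed. It determines the run. Call it {\em good} if:
\begin{enumerate}
\item[(i)] $v$ is balanced for $u$;
\item[(ii)] for every selected $g_{t-1}$ and every $q\in[n]$, the vertex $v_t$ is not a sink of $g_{t-1}(q)$ at the node $(v_1,\ldots,v_{t-1})$;
\item[(iii)] for every selected $g$ and every $q\in[n]$, if $g(q)$ has its probe at level $s$, then the head of that edge in $O_{u,v_s}$ is $v_s$;
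\item[(iv)] every $\tau_q$ has size at most $K$ and contains at most $2\lambda$ ones.
\end{enumerate}

{\em The record is good with probability $1-o(1)$.} Condition (i) follows from Lemma~\ref{lem:graph}(c).

Suppose (ii) holds for $g_0,\ldots,g_{t-2}$. Then all their probes have level at most $t-1$. So this event, whether $g_{t-1}$ is selected after it, and $g_{t-1}$ itself are determined by $v_1,\ldots,v_{t-1}$, the questions and the bits. The vertex $v_t$ is independent of these. By Lemma~\ref{lem:graph}(a), the probability that (ii) first fails at $g_{t-1}$ is at most $n\exp(-\lambda^2/2)$. The sum over $t\le D$ is $o(1)$.

There are at most $Dn$ probes in (iii), and $u$ is independent of $v$ and the run. By Lemma~\ref{lem:graph}(b), condition (iii) fails with probability at most $Dn\exp(-\xi^2\lambda^2/2)=o(1)$.

For (iv), a question $q\in[n]$ is drawn at most $K/6$ times in expectation. It is therefore drawn more than $K$ times with probability at most $(e/6)^K\le2^{-\lambda^2}$. Each newly revealed bit is independent of the past. So the first $K$ bits revealed for $q$ include more than $2\lambda$ ones with probability at most
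\[ \binom{K}{2\lambda+1}K^{-(2\lambda+1)}\le\frac1{(2\lambda+1)!}\le n^{-2}. \]
A union bound over $q$ gives $o(1)$.

{\em Replacing the bits by tags.} Now draw $i_1,\ldots,i_n\in[M]$ uniformly and independently, and perform the simulated run with $B(q,\cdot)=z_{(u,i_q)}$. Given $u$, $v$ and the questions, a particular possible record occurs exactly when $B(q,\cdot)$ matches $\tau_q$ for every $q$. With independent bits, this has probability $\prod_q\beta(\tau_q)$. With tags, if the record is good, (iv) and Lemma~\ref{lem:tags}(b) show that it has probability at least
\[ (1-n^{-2})^n\prod_q\beta(\tau_q). \]
Summing over good records, we see that the record is still good with probability $1-o(1)$.

{\em The real run.} Suppose the record is good. By (i), the tuple $(u,v,i_1,\ldots,i_n)$ specifies a target in $\HH$. By (ii), every selected hypothesis has a probe on every $q\in[n]$. By (iii), the target's value at a probe of level $s$ is $(v_s,z_{(u,i_q)}(s))$. This differs from the displayed value, whose head is not $v_s$. So the real expert gives exactly the simulated feedback, and by induction on the steps the two runs coincide.

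The output is one of the selected hypotheses. It is therefore wrong on every $q\in[n]$, and has error at least $2\epsilon$. All the bounds above are uniform in the learner's random choices. Averaging over these choices, we obtain a fixed target in $\HH$ for which the error is at least $2\epsilon$ with probability $1-o(1)\ge9/10$.
\end{proof}

The construction uses very many components and a large set of values. Neither number enters Theorems~\ref{thm:exact} and~\ref{thm:double}, but we do not know whether the threshold remains at $2L$ when components are required to be binary.

\end{document}
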